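# Sharp Width Dependence of Landscape Connectivity for SGD Solutions of Over-parameterized Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks trained by separate runs of stochastic gradient descent (SGD) can often be joined by a path on which the loss barely rises. For width $N$ in the mean-field scaling, Shevchenko and Mondelli bounded this rise by roughly $N^{-1/2}$, plus a term involving the step size and the dimension. We show that the correct exponent for two-layer networks is $2$. With probability at least $1-\eta$, the barrier between two SGD solutions is $O((\log N/\eta)^3/N^2)$, with no dependence on the step size or the dimension. Under the same assumptions it can be as large as $1/(2N^2)$. The random initialization is essential: over all pairs of networks with bounded weights, the worst barrier has order $1/N$. For networks of any depth, with all layers trained, we construct a path of five segments with barrier $O(1/N)$, and we show that keeping $M$ neurons per layer changes the loss by $O(1/\sqrt M)$. These last two bounds are dimension-free and polynomial in the training time.

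## 1 Introduction

The loss of a neural network is not convex, and the segment between two trained networks usually crosses a region of high loss. Experiments show that a path with a few bends can avoid this region, and that the remaining barrier shrinks as the network grows (Garipov et al., 2018; Draxler et al., 2018). Kuditipudi et al. (2019) constructed such paths for networks that tolerate the removal of half of their neurons, a property called dropout stability.

Shevchenko and Mondelli (2020) proved that SGD produces dropout stable networks. For two layers, $N$ neurons of dimension $D$, step size $\alpha$ and training time $T$, they obtained the barrier bound

$$Ke^{KT^3}\Big(\frac{\sqrt{\log N}+z}{\sqrt N}+\sqrt\alpha\,\big(\sqrt{D+\log N}+z\big)\Big) \tag{1.1}$$

with probability at least $1-e^{-z^2}$. This is the error of the mean-field approximation to SGD. In this paper we show that the barrier is much smaller than that error.

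**Two-layer networks.** *We prove that the barrier between two SGD solutions is at most $N^{-2}$, up to logarithmic factors, and that this exponent cannot be improved.* The step size need not vanish, and training samples may be reused. *We also prove that the worst barrier between networks with bounded weights has order $1/N$.* Thus SGD solutions are better connected than any bound on their weights can explain.

**Multilayer networks.** The multilayer theorem of Shevchenko and Mondelli requires at least four layers, frozen first and last layers, and a width exceeding the input dimension. We remove all three requirements. *At every depth, the barrier is $O(1/N)$ along a path of five segments, and keeping $M$ neurons per layer changes the loss by $O(1/\sqrt M)$.* The constants are polynomial in $T$, so for these two quantities the exponential dependence in (1.1) can be avoided.

**Organization of the paper.** Section 2 discusses earlier results. Sections 3 and 4 state the theorems for two-layer and multilayer networks, and Section 5 lists what remains open. The proofs are in Appendices A–C.

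**Notation.** We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. For a positive semidefinite operator $S$, we set $\|v\|_S^2=\langle v,Sv\rangle$. Also, $[N]=\{1,\dots,N\}$ and $u_+=\max(u,0)$.

## 2 Related Work

Sublevel sets of the loss are well behaved once the width exceeds the number of samples or an intrinsic dimension (Nguyen, 2019; Venturi et al., 2019). For a population loss, both may be infinite. Freeman and Bruna (2017) bound the barrier of shallow ReLU networks with an exponent that degrades with the input dimension $d$. For a constrained and penalized ReLU model, Baturin (2026) obtains $N^{-1/(d-1)}$ at fixed levels and $N^{-1/(d+1)}$ near the optimum. Nguyen, Bréchet and Mondelli (2021) weaken dropout stability by allowing subnetworks to be re-optimized. Ferbach et al. (2024) prove the stronger property of linear connectivity up to permutations, at dimension-dependent rates.

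The closest results are (1.1) and its extension to the heavy ball method by Wu, Kungurtsev and Mondelli (2022), which covers two and three layers with no requirement relating width and dimension. Both rely on mean-field approximation bounds such as those of Mei, Misiakiewicz and Montanari (2019). Wu et al. note that the order $N^{-1/2}$ of this approximation is tight, and suggest that the resulting guarantees cannot be improved. That is true for dropout stability, but our results show that it is not true for connectivity.

We borrow several ideas. Moving weights through inactive neurons follows Freeman and Bruna (2017), Kuditipudi et al. (2019) and Nguyen et al. (2021). For two layers, the rate $1/N$ is what Maurey's sampling argument (Pisier, 1981; Barron, 1993) gives when combined with these paths; the work here lies in going below it, and in reaching it at every depth. Our coupling with independent particles is that of Sznitman (1991) and Mei et al. (2019), except that we condition on the data. Our rounding lemmas adapt the method of Beck and Fiala (1981) and the pipage rounding of Ageev and Sviridenko (2004). The exchangeability of trained neurons has been used for dynamic pruning in arXiv:2506.02210.

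## 3 Dropout Stability and Connectivity for Two-Layer Networks

### 3.1 Setup

Let $\theta=(\theta_1,\dots,\theta_N)$, with $\theta_i=(a_i,w_i)\in\mathbb R\times\mathbb R^D$, and put $\sigma_\star(x,\theta_i)=a_i\sigma(x,w_i)$. The network and its loss are

$$\hat y_N(x,\theta)=\frac1N\sum_{i=1}^N\sigma_\star(x,\theta_i),\qquad L_N(\theta)=\mathbb E_{(x,y)\sim\mathbb P}\big(y-\hat y_N(x,\theta)\big)^2. \tag{3.1}$$

A run of SGD on training points $(x_k,y_k)$ performs finitely many updates

$$\theta_i^{k+1}=\theta_i^k+2s_kr_k\nabla\sigma_\star(x_k,\theta_i^k),\qquad r_k=y_k-\hat y_N(x_k,\theta^k). \tag{3.2}$$

For nonempty $\mathcal A\subseteq[N]$, let $L_{\mathcal A}(\theta)$ be the loss obtained by averaging over $\mathcal A$ instead of $[N]$ in (3.1). We use the definitions of Shevchenko and Mondelli.

**Definition 3.1 (Dropout stability).** Given $\mathcal A$, the parameter $\theta$ is $\varepsilon_{\rm D}$-dropout stable if $|L_N(\theta)-L_{\mathcal A}(\theta)|\le\varepsilon_{\rm D}$.

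**Definition 3.2 (Connectivity).** The parameters $\theta,\theta'$ are $\varepsilon_{\rm C}$-connected if they are joined by a continuous path on which $L_N\le\max(L_N(\theta),L_N(\theta'))+\varepsilon_{\rm C}$.

### 3.2 Upper Bounds

Fix $K_0\ge1$ and $T\ge1$.

**(A1)** The step sizes are deterministic, with $0\le s_k\le(4K_0)^{-2}$ and $\sum_ks_k\le T$.

**(A2)** We have $|y|\le K_0$ under $\mathbb P$, and $|y_k|\le K_0$. The training sequence is independent of the initialization.

**(A3)** Uniformly in $x$, the functions $\sigma(x,\cdot)$ and $\nabla_w\sigma(x,\cdot)$ are bounded by $K_0$, and the latter is $K_0$-Lipschitz.

**(A4)** The $\theta_i^0$ are i.i.d., with $|a_i^0|\le K_0$.

Up to the values of the constants, these follow from the assumptions behind (1.1) whenever $\alpha$ is below a constant. For larger $\alpha$, the bound (1.1) does not vanish.

**Theorem 1 (Two-layer).** *Let $N\ge2$, and consider two runs satisfying (A1)–(A4). They may differ in step sizes, length, training points and initial law. Assume that the two initializations and the pair of training sequences are mutually independent. The following hold, with an absolute constant $c$ and a constant $K$ depending only on $K_0$.*

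**(A)** *Let $\mathcal A$ be independent of a run, and let $z\ge0$. With probability at least $1-e^{-z^2}$, all iterates of that run are $\varepsilon_{\rm D}$-dropout stable, with*
$$\varepsilon_{\rm D}=KT^c\,\frac{1+z}{\sqrt{|\mathcal A|}}.$$

**(B)** *Every iterate of the first run is $KT^c/N$-connected to every iterate of the second, by a path of five segments.*

**(C)** *Let $\eta\in(0,1)$. With probability at least $1-\eta$, the final iterates are $\varepsilon_{\rm C}$-connected by a piecewise linear path, with*
$$\varepsilon_{\rm C}=\frac{Ke^{KT^3}}{N^2}\Big(\frac{\log N}{\eta}\Big)^3.$$

The rate in (A) is optimal. For $\sigma=y=1$, uniform signs $a_i^0$ and $|\mathcal A|\le N/2$, the central limit theorem gives a change of order $|\mathcal A|^{-1/2}$ at initialization.

Part (C) is the main result, and we outline the idea. Let $d_i=\sigma_\star(\cdot,\theta_i)-\sigma_\star(\cdot,\theta_i')\in L^2(\mathbb P)$. Independently for each $i$, take neuron $i$ from $\theta$ with probability $t$ and from $\theta'$ otherwise. The expected loss is

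$$tL_N(\theta)+(1-t)L_N(\theta')+\frac{t(1-t)}{N^2}\Big(\sum_i\|d_i\|^2-\Big\|\sum_id_i\Big\|^2\Big). \tag{3.3}$$

Discarding the negative term gives $1/N$. For weakly dependent neurons, however, the negative term compensates for most of the positive one, and we remove the rest by small displacements of the neurons.

An expectation bound at each $t$ does not yet give a path. Even for independent neurons, swapping them in random order can create fluctuations of order $N^{-3/2}$. We therefore prove a topological lemma that rounds a whole curve of fractional networks at once, at a cost of order $\log N/N^2$.

### 3.3 Lower Bounds

**Theorem 2 (Lower bounds).** *There is an absolute constant $K_0$ such that the following hold for every $N\ge2$, with $D=1$.*

**(A)** *There are $\mathbb P$, $\sigma$ and an initial law satisfying (A2)–(A4) with the following property. Take two independent runs on i.i.d. samples from $\mathbb P$, each satisfying (A1) and $\sum_ks_k^2\le2^{-12}/N$. With probability at least $1/2$, their final iterates are not $\varepsilon$-connected for any $\varepsilon<1/(2N^2)$.*

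**(B)** *There are $\mathbb P$ and $\sigma$ satisfying (A2)–(A3), and two networks with zero loss and all $a_i=1$, that are not $\varepsilon$-connected for any $\varepsilon<1/(4N+1)$.*

The condition in (A) can be met for every training time by taking small steps. Hence $2$ is the best exponent for a bound that, like (1.1), is uniform over the assumptions. The examples depend on $N$, and a fixed problem may have smaller barriers.

## 4 Dropout Stability and Connectivity for Multilayer Networks

### 4.1 Setup

We use the model of Shevchenko and Mondelli, now with any number $L\ge1$ of hidden layers of width $N$:

$$z_i^{(1)}=\sigma^{(0)}(x,\theta_i^{(0)}),\qquad z_j^{(\ell+1)}=\frac1N\sum_{i=1}^Na_{ij}^{(\ell)}\odot\sigma^{(\ell)}\big(z_i^{(\ell)},w_{ij}^{(\ell)}\big),\quad \ell\in[L]. \tag{4.1}$$

All quantities are vectors of arbitrary dimensions, and $\odot$ is the entrywise product. Layer $L+1$ has a single unit, whose value is $\hat y_N$. The loss is $L_N(\theta)=\mathbb E\|y-\hat y_N\|^2$.

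SGD uses the step $Ns_k$ in the layers $\ell\in\{0,L\}$ and $N^2s_k$ in the others. Any set of layers may be frozen, including none. Given nonempty sets $\mathcal A_1,\dots,\mathcal A_L$, the dropout network averages over $i\in\mathcal A_\ell$ in (4.1). Definitions 3.1 and 3.2 apply unchanged.

### 4.2 Results

**(B1)** The step sizes are deterministic, with $0\le s_k\le(2K_0)^{-2}$ and $\sum_ks_k\le T$.

**(B2)** We have $\|y\|,\|y_k\|\le K_0$. The training sequence is independent of the initialization.

**(B3)** Each $\sigma^{(\ell)}$ and its derivative are bounded by $K_0$, and the derivative is $K_0$-Lipschitz. For $\ell=0$, this concerns only the dependence on the parameter, uniformly in $x$.

**(B4)** Initially $\|a_{ij}^{(\ell)}\|\le K_0$, and the initial law is invariant under permutations of the neurons of each hidden layer.

Independent initialization with a common law in each layer has the invariance required in (B4).

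**Theorem 3 (Multilayer).** *Assume (B1)–(B4). The following hold, with $c$ depending only on $L$ and $K$ depending only on $K_0$ and $L$.*

**(A)** *Let $\mathcal A_1,\dots,\mathcal A_L$ be independent of the run, let $M=\min_\ell|\mathcal A_\ell|$, and let $z\ge0$. With probability at least $1-e^{-z^2}$, all iterates are $KT^c(1+z)/\sqrt M$-dropout stable.*

**(B)** *Let $B\ge1$. Any two parameters with all $\|a_{ij}^{(\ell)}\|\le B$ are $KB^c/N$-connected by a path of five segments. In particular, any two iterates of any two runs are $KT^c/N$-connected by such a path.*

Neither part uses a mean-field limit. For (A), symmetry turns a fixed dropout pattern into a uniformly random one. For (B), we choose a pattern whose first-order effect on the loss is $O(1/N)$ for both networks, and apply it to all layers simultaneously.

## 5 Discussion and Future Directions

For two-layer networks there are three distinct scales. A fixed dropout pattern that keeps half of the neurons costs $N^{-1/2}$, connecting arbitrary bounded networks costs $N^{-1}$, and connecting SGD solutions costs $N^{-2}$ up to logarithms.

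Theorem 1(C) has limitations that part (B) does not share. Its constant is exponential in $T$, its dependence on $1/\eta$ is polynomial, and its path may have many segments and large output weights. A factor $\log^3N$ separates it from the lower bound. We have not determined the optimal exponent for deeper networks, and our smoothness assumption excludes ReLU.

## References

- Ageev, A. and Sviridenko, M. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.
- Barron, A. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- Baturin, S. From approximation rates to loss-landscape barrier decay in shallow ReLU networks. arXiv:2602.17596, 2026.
- Beck, J. and Fiala, T. "Integer-making" theorems. *Discrete Appl. Math.*, 1981.
- Draxler, F. et al. Essentially no barriers in neural network energy landscape. *ICML*, 2018.
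- *Exchangeability in neural network and its application to dynamic pruning.* arXiv:2506.02210, 2025.
- Ferbach, D., Goujaud, B., Gidel, G. and Dieuleveut, A. Proving linear mode connectivity of neural networks via optimal transport. *AISTATS*, 2024.
- Freeman, C. D. and Bruna, J. Topology and geometry of half-rectified network optimization. *ICLR*, 2017.
- Garipov, T. et al. Loss surfaces, mode connectivity, and fast ensembling of DNNs. *NeurIPS*, 2018.
- Kuditipudi, R. et al. Explaining landscape connectivity of low-cost solutions for multilayer nets. *NeurIPS*, 2019.
- Mei, S., Misiakiewicz, T. and Montanari, A. Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit. *COLT*, 2019.
- Nguyen, Q. On connected sublevel sets in deep learning. *ICML*, 2019.
- Nguyen, Q., Bréchet, P. and Mondelli, M. When are solutions connected in deep networks? *NeurIPS*, 2021.
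- Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- Shevchenko, A. and Mondelli, M. Landscape connectivity and dropout stability of SGD solutions for over-parameterized neural networks. *ICML*, 2020.
- Sznitman, A.-S. Topics in propagation of chaos. *Lecture Notes in Math.* 1464, 1991.
- Venturi, L., Bandeira, A. and Bruna, J. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 2019.
- Wu, D., Kungurtsev, V. and Mondelli, M. Mean-field analysis for heavy ball methods: dropout-stability, connectivity, and global convergence. arXiv:2210.06819, 2022.

---

## A Proof of Theorem 1

### A.1 Parts (A) and (B)

Take $L=1$ and $\sigma^{(0)}=\sigma$ in (4.1). Let $\sigma^{(1)}$ be a smooth bounded function of $z$ that equals $z$ on $[-K_0,K_0]$. It can be chosen so that (B1)–(B4) hold with $2K_0$ in place of $K_0$. Both parts then follow from Theorem 3, whose proof in Appendix C does not use this appendix.

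### A.2 Part (C)

By part (B), we may assume $N\ge440$. We condition on both training sequences. The remaining randomness consists of the i.i.d. pairs $\Theta_i^0=(\theta_i^0,\theta_i'^0)$. Below, $C$ depends only on $K_0$, and $K$ denotes a deterministic quantity in $[1,Ce^{CT^3}]$. Both may change from line to line.

We work in $\mathcal H=L^2(\mathbb P)$. Let $\theta,\theta'$ be the final iterates and $\Theta_i=(\theta_i,\theta_i')$. Put

$$g(a,w)=a\sigma(\cdot,w),\qquad F=\sum_ig(\theta_i),\qquad F'=\sum_ig(\theta_i'),\qquad \mathcal L(h)=\|h-Ny\|^2.$$

Thus $L_N(\theta)=\mathcal L(F)/N^2$. With $\ell_0=\max(\mathcal L(F),\mathcal L(F'))$, we need a path on which $\mathcal L\le\ell_0+K(\log N/\eta)^3$.

#### Independent particles

Define $\bar\theta_i^k$ by (3.2), starting from $\theta_i^0$, with $r_k$ replaced by the deterministic number $\bar r_k=y_k-\mathbb E\sigma_\star(x_k,\bar\theta_1^k)$. Do the same for the second run, and let $\bar\Theta_i$ be the pair of final values. It is a function of $\Theta_i^0$, so the $\bar\Theta_i$ are i.i.d.

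A superscript $(j)$ means that a quantity is recomputed after replacing $\Theta_j^0$ by an independent copy. We write $\mathbb E_j$ for integration over $\Theta_j^0$.

**Lemma A.1 (Weak dependence).** *All output weights in these systems are bounded by $CT$. Moreover, with $\rho=\max_i\|\Theta_i-\bar\Theta_i\|$,*
$$\mathbb E[\rho^4\mid\Theta_i^0]\le K/N^2,\qquad \|\Theta_i-\Theta_i^{(j)}\|\le K/N\quad(i\ne j).$$

*Proof.* Lemma C.1 gives $\sum_ks_k|r_k|\le CT$ and $|a_i^k|\le CT$. Its proof also applies to the independent particles, with expectations replacing averages. On $\{|a|\le CT\}$, both $\sigma_\star$ and its gradient are bounded by $CT$ and are $CT$-Lipschitz.

Consider one run. Let $\rho_k=\max_i\|\theta_i^k-\bar\theta_i^k\|$ and
$$\chi_k=\frac1N\sum_i\sigma_\star(x_k,\bar\theta_i^k)-\mathbb E\sigma_\star(x_k,\bar\theta_1^k).$$
Then $|r_k-\bar r_k|\le CT\rho_k+|\chi_k|$, and hence
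$$\rho_{k+1}\le\big(1+CTs_k|r_k|+CT^2s_k\big)\rho_k+CTs_k|\chi_k|.$$
By the discrete Gronwall inequality, $\max_k\rho_k\le K\sum_ks_k|\chi_k|$. Each $\chi_k$ is an average of $N$ independent, centered, bounded variables. Its $L^4$ norm is at most $K/\sqrt N$, even when one of them is fixed. Minkowski's inequality gives the first estimate.

For the second, the same recursion holds for $\max_{i\ne j}\|\theta_i^k-\theta_i^{k,(j)}\|$, with $|\chi_k|$ replaced by $CT/N$. ∎

For a pair $\Theta=(\vartheta,\vartheta')$, put $d(\Theta)=g(\vartheta)-g(\vartheta')$. Let $J(\Theta):\mathbb R^{2D+2}\to\mathcal H$ be the derivative of $d$. Write
$$d_i=d(\Theta_i),\qquad J_i=J(\bar\Theta_i),\qquad m=\mathbb E\,d(\bar\Theta_1).$$
Where the output weights are bounded by $CT$, (A3) shows that $d$ and $J$ are bounded by $K$ and are $K$-Lipschitz, with $J$ measured in Hilbert–Schmidt norm. If $\vartheta=(a,w)$ has $|a|\le CT$, then for **every** increment $u$,

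$$\|g(\vartheta+u)-g(\vartheta)\|\le K\|u\|,\qquad \|g(\vartheta+u)-g(\vartheta)-Dg(\vartheta)u\|\le K\|u\|^2. \tag{A.1}$$

Both bounds follow by writing the difference as $u_a\sigma(\cdot,w+u_w)+a[\sigma(\cdot,w+u_w)-\sigma(\cdot,w)]$.

#### Rounding a curve

A *continuum* is a nonempty compact connected metric space. A coordinate is *fractional* if it lies in $(0,1)$. For $b\ge0$, put
$$\varphi_b(v)=\|v\|^2+12(\|v\|-b)_+^2.$$

**Lemma A.2 (Connected rounding).** *Let $r,v_1,\dots,v_n$ be continuous maps from a continuum $\Gamma$ to a Hilbert space. Let $p:\Gamma\to[0,1]^n$ be continuous, and let $c\in\mathbb R^n$ and $b\ge0$. There is a continuum $\Gamma'\subset\Gamma\times[0,1]^n$ projecting onto $\Gamma$ such that, at each $(\omega,\lambda)\in\Gamma'$, the vector $\lambda$ has at most 11 fractional coordinates, $\langle c,\lambda\rangle=\langle c,p\rangle$, and*
$$\Big\|r+\sum_i(\lambda_i-p_i)v_i\Big\|^2\le\|r\|^2+\sum_ip_i(1-p_i)\varphi_b(v_i)+6b^2(1+\log n).$$

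*Proof.* If $n\le11$, take the graph of $p$. Otherwise define
$$q_k(\omega,\lambda)=\Big\|r+\sum_i(\lambda_i-p_i)v_i\Big\|^2+\sum_i\lambda_i(1-\lambda_i)\Big(\varphi_b(v_i)+\frac{24b^2}k\Big).$$
Its quadratic part in $\lambda$ is the form
$$A_k(u)=\Big\|\sum_iu_iv_i\Big\|^2-\sum_iu_i^2\Big(\varphi_b(v_i)+\frac{24b^2}k\Big).$$

*Step 1: concave directions.* We claim that, for every $\omega$ and every $I\subset[n]$ with $|I|=k\ge12$, the form $A_k$ is nonpositive on a four-dimensional subspace of $\mathbb R^I$.

Suppose that four indices in $I$ have $\|v_i\|>2b$. For these, $\varphi_b(v_i)\ge4\|v_i\|^2$, and Cauchy–Schwarz proves the claim on their coordinate subspace. Otherwise at least $k-3$ indices have $\|v_i\|\le2b$. Their Gram matrix, with its diagonal removed, has trace zero and all eigenvalues at least $-4b^2$. Its fourth smallest eigenvalue is therefore at most $12b^2/(k-6)\le24b^2/k$. The claim follows.

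*Step 2: moving to the boundary of a face.* Let $P$ be a closed face of the cube of dimension $k\ge12$, with free coordinates $I$ and relative boundary $\partial P$. For $\lambda\in P$, let $W\subset\mathbb R^I$ consist of the vectors orthogonal to $c$ and to $\nabla_\lambda q_k(\omega,\lambda)$. Define
$$\mathcal F_P(\omega,\lambda)=\{\lambda+u\in\partial P:\ u\in W,\ A_k(u)\le0\}.$$
Moving to a point of this set preserves $\langle c,\lambda\rangle$ and does not increase $q_k$. We show that the set is nonempty and connected.

For any two-dimensional subspace $\Pi\subset\mathbb R^I$, the section $(\lambda+\Pi)\cap\partial P$ is nonempty and connected. Indeed, it is the boundary of a convex polygon if the plane meets the relative interior of $P$, and it is a convex set otherwise.

By Step 1, there is a two-dimensional $\Pi_0\subset W$ on which $A_k\le0$. Its section lies in $\mathcal F_P$. Given $\lambda+u\in\mathcal F_P$ with $u\notin\Pi_0$, choose a nonzero $u_0\in\Pi_0$ that is $A_k$-orthogonal to $u$. Then $A_k\le0$ on $\operatorname{span}(u,u_0)$. The section of this plane lies in $\mathcal F_P$ and contains $\lambda+u$. It meets the section of $\Pi_0$ where the line $\lambda+\mathbb Ru_0$ meets $\partial P$. This proves connectedness.

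Let $\mathcal F(\omega,\lambda)$ be the union of the $\mathcal F_P(\omega,\lambda)$ over the $k$-faces containing $\lambda$. Either there is only one such face, or $\lambda$ lies on the boundary of each and so belongs to each $\mathcal F_P$. In both cases $\mathcal F$ is connected.

*Step 3: induction.* Let $\Gamma_n$ be the graph of $p$. Suppose $k\ge12$ and $\Gamma_k$ is a continuum projecting onto $\Gamma$, whose points have at most $k$ fractional coordinates. The set
$$\{(\omega,\lambda,\lambda'):\ (\omega,\lambda)\in\Gamma_k,\ \lambda'\in\mathcal F(\omega,\lambda)\}$$
is compact, since it is a finite union of sets defined by closed conditions. It maps onto $\Gamma_k$ with connected fibers, so it is connected. Let $\Gamma_{k-1}$ be its image under $(\omega,\lambda,\lambda')\mapsto(\omega,\lambda')$. This is a continuum projecting onto $\Gamma$, with at most $k-1$ fractional coordinates at each point.

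On $\Gamma_{k-1}$ we have $q_{k-1}-q_k\le6b^2/k$. On $\Gamma_n$ we have $q_n\le\|r\|^2+\sum_ip_i(1-p_i)\varphi_b(v_i)+6b^2$. Thus $\Gamma'=\Gamma_{11}$ has the required properties. ∎

#### From linearized hybrids to networks

A *hybrid* is a pair $(\lambda,\delta)$, where $\lambda\in[0,1]^N$ has at most 22 fractional coordinates and $\delta_i=(\delta_i^+,\delta_i^-)\in\mathbb R^{2D+2}$. We require $\delta_i^+=0$ when $\lambda_i=0$, and $\delta_i^-=0$ when $\lambda_i=1$. Its output is
$$h=\sum_ih_i,\qquad h_i=\lambda_ig(\theta_i)+(1-\lambda_i)g(\theta_i')+J_i\delta_i.$$

**Lemma A.3 (Realization).** *There is a deterministic $\Lambda\le K$ with the following property. Suppose that a continuum of hybrids contains $(\mathbf1,0)$ and $(\mathbf0,0)$, and that $\mathcal L(h)+\Lambda\|\delta\|^2\le\ell$ on it. Then $\theta$ and $\theta'$ are joined by a piecewise linear path of width-$N$ networks on which $\mathcal L\le\ell+K(1+N\rho^2)$.*

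*Proof. Step 1: separating the linearization error.* Write $h_i=u_i+e_i$, where
$$u_i=\lambda_ig(\theta_i+\delta_i^+)+(1-\lambda_i)g(\theta_i'-\delta_i^-).$$
By (A.1), $\|u_i\|\le K(1+\|\delta_i\|)$ and $\|e_i\|\le K\|\delta_i\|$. If $\lambda_i\in\{0,1\}$, then also $\|e_i\|\le K(\|\delta_i\|^2+\rho\|\delta_i\|)$. Consequently,

$$\sum_i\|u_i\|^2\le K(N+\|\delta\|^2),\qquad \sum_i\big(\|e_i\|+\|e_i\|^2\big)\le K(1+\|\delta\|^2+N\rho^2). \tag{A.2}$$

Replace $J_i\delta_i$ by $[d(\bar\Theta_i+\epsilon\delta_i)-d(\bar\Theta_i)]/\epsilon$. By compactness, for a small fixed $\epsilon>0$ this changes $\mathcal L(h)$ and the sums in (A.2) by at most one. Now $e_i$ is a sum of eight neurons and $u_i$ is a sum of two, all with continuously varying parameters. Call a neuron *active* if its output weight is nonzero. For all but 22 indices, $u_i$ has at most one active neuron.

*Step 2: meeting the width constraint.* Put
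$$p_i'=\tfrac1{32}\min\big(1,\|e_i\|+1/N\big),\qquad p_0=1-\frac{110+8\sum_ip_i'}N\ \ge\ \frac12.$$
Apply Lemma A.2 with $n=2N$, $b=0$ and $r=h-Ny$. The first $N$ vectors are $u_i/p_0$, each with probability $p_0$ and $c$-entry $1$. The others are $e_i/p_i'$, with probability $p_i'$ and $c$-entry $8$. Calling the rounded vector $\zeta$, we obtain a continuum of networks with $10N$ neurons and outputs
$$\tilde h=\sum_i\zeta_iu_i/p_0+\sum_i\zeta_{N+i}e_i/p_i'.$$
The number of active neurons is at most $\langle c,\zeta\rangle+8\cdot11+22=N$.

We have $1-p_0\le\min\{1/2,(111+\sum_i\|e_i\|)/N\}$ and $\|e_i\|^2/p_i'\le32(\|e_i\|+\|e_i\|^2)$. Hence, by (A.2),
$$\mathcal L(\tilde h)-\mathcal L(h)\le26(1-p_0)\sum_i\|u_i\|^2+13\sum_i\frac{\|e_i\|^2}{p_i'}\le\Lambda(1+\|\delta\|^2+N\rho^2)$$
for a suitable $\Lambda\le K$. This defines $\Lambda$.

At a point above $(\mathbf1,0)$, each $e_i$ is the zero function. Scale the output weights of its eight neurons to zero, which leaves $\tilde h$ unchanged. What remains is $\theta$ with different output weights. Interpolate these linearly to the output weights of $\theta$. By convexity, and since $\mathcal L(F)\le\ell$, the bound on the loss is preserved. Do the same above $(\mathbf0,0)$.

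*Step 3: placing the neurons.* The parameters with at most $N$ active neurons form a finite union of linear subspaces $E_A$, one for each set $A$ of $N$ allowed positions. Every point has a neighborhood that meets only those $E_A$ containing it. Our continuum can therefore be replaced by a polygonal path, with each segment in one $E_A$, at an extra cost of at most one in $\mathcal L$.

Identify each $A$ with $[N]$, using the original labels for the positions of $\theta$ and of $\theta'$. Each segment becomes a segment of width-$N$ networks. Where $A$ changes, the point lies in two different subspaces, so at most $N-1$ neurons are active. An inactive neuron can be given any inner weight. It can thus copy the inner weight of an active neuron and then take over its output weight linearly. These moves preserve the output, and finitely many of them produce any rearrangement. Inserting them at the junctions, and at the two ends if needed, completes the path. ∎

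#### Constructing the hybrids

Split $[N]$ into fixed sets $I_1,I_2$ whose sizes differ by at most one. Write $i\sim j$ if $i$ and $j$ lie in different sets. Fix a deterministic $b\le K$ with $\|d(\bar\Theta_1)-m\|\le b$.

The vector $\beta_{ij}\in\mathbb R^{2D+2}$ below describes how neuron $i$ moves to compensate for swapping neuron $j$. For $\nu\in[0,1/4]$ and $\beta=(\beta_{ij})_{i\sim j}$, define $\psi_j=d_j-m+\nu\sum_{i\sim j}J_i\beta_{ij}$ and

$$\mathcal E(\nu,\beta)=\nu\sum_j\Big[\|\psi_j\|^2+48(\|\psi_j\|-b)_+^2\Big]+\Lambda'\nu^2\|\beta\|^2-\nu\|F-F'\|^2. \tag{A.3}$$

This quantity plays the role of the last term of (3.3).

**Lemma A.4 (A continuum of hybrids).** *For a suitable deterministic $\Lambda'\le K$, the following holds. If $\inf_\beta\mathcal E(\nu,\beta)<\varepsilon$ for all $\nu\in[0,1/4]$, then the hypothesis of Lemma A.3 holds with $\ell=\ell_0+\varepsilon+K\log N$.*

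*Proof.* The function $\mathcal E$ is continuous, and convex in $\beta$. A partition of unity therefore gives a continuous $\beta(\nu)$ with $\mathcal E(\nu,\beta(\nu))<\varepsilon$.

For $t\in[0,1]$ and $\lambda\in[0,1]^N$, put $\nu=t(1-t)$, $\xi=\lambda-t\mathbf1$ and
$$\delta_i=(\nu I+\xi_iR_t)\sum_{j\sim i}\xi_j\beta_{ij},\qquad R_t=\operatorname{diag}\big((1-t)I_{D+1},-tI_{D+1}\big).$$
The two blocks of $\nu I+\xi_iR_t$ are $\lambda_i(1-t)I$ and $(1-\lambda_i)tI$. Thus $\delta$ satisfies the vanishing conditions of a hybrid. Define
$$\Psi=\Big(tF+(1-t)F'-Ny+\sum_j\xi_j(d_j-m)+\sum_iJ_i\delta_i,\ \ \sqrt\Lambda\,\delta\Big).$$
When $\sum_j\xi_j=0$, we have $\|\Psi\|^2=\mathcal L(h)+\Lambda\|\delta\|^2$. Expanding in $\xi$ gives
$$\Psi=\Psi_0+\sum_j\xi_jv_j+\sum_{i\in I_1,\,j\in I_2}\xi_i\xi_jv_{ij},$$
where
$$\|\Psi_0\|^2\le\ell_0-\nu\|F-F'\|^2,\qquad v_j=\big(\psi_j,\sqrt\Lambda\,\nu(\beta_{ij})_{i\sim j}\big),\qquad \|v_{ij}\|^2\le K\big(\|\beta_{ij}\|^2+\|\beta_{ji}\|^2\big).$$

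We round $I_1$ first and $I_2$ second. For $j\in I_2$, put $\hat v_j=\sum_{i\in I_1}\xi_iv_{ij}$. The vector
$$\Xi=\Big(\Psi_0+\sum_{i\in I_1}\xi_iv_i,\ \ \sqrt\nu\,(v_j+\hat v_j)_{j\in I_2},\ \ \sqrt{24\nu}\,(\hat v_j)_{j\in I_2}\Big)$$
is affine in $(\xi_i)_{i\in I_1}$. The coefficient of $\xi_i$ has squared norm $\|v_i\|^2+25\nu\sum_j\|v_{ij}\|^2$. Apply Lemma A.2 to $\Xi$ over $t\in[0,1]$, with $p=t\mathbf1$ and $c=\mathbf1$. On the resulting continuum,
$$\|\Xi\|^2\le\|\Psi_0\|^2+\nu\sum_{j\in[N]}\|v_j\|^2+24\nu\sum_{i\in I_1}(\|v_i\|-b)_+^2+625\nu^2\sum_{i,j}\|v_{ij}\|^2+K\log N.$$

Over this continuum, $\Psi$ is affine in $(\xi_j)_{j\in I_2}$, with coefficients $v_j+\hat v_j$. A second application, again with $p=t\mathbf1$ and $c=\mathbf1$, gives a continuum on which
$$\|\Psi\|^2\le\|\Xi\|^2+24\nu\sum_{j\in I_2}(\|v_j\|-b)_+^2+K\log N.$$
Since $(\|v_j\|-b)_+^2\le2(\|\psi_j\|-b)_+^2+2\Lambda\nu^2\sum_i\|\beta_{ij}\|^2$, the two bounds give $\|\Psi\|^2\le\ell_0+\mathcal E(\nu,\beta)+K\log N$ for a suitable $\Lambda'$.

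On the final continuum, $\sum_j\xi_j=0$ and at most 22 coordinates are fractional. At $t=0$ and $t=1$, the constraint $\sum_j\xi_j=0$ forces $\xi=0$, and hence $\delta=0$. The image of the continuum under $(t,\lambda)\mapsto(\lambda,\delta)$ is as required. ∎

#### The cancellation

**Lemma A.5 (Cancellation).** *For every fixed $\nu\in(0,1/4]$ and $A\ge1$, with probability at least $1-1/A$ we have $\inf_\beta\mathcal E(\nu,\beta)\le KA^3$.*

*Proof.* Let $\mu\ge1$ be chosen later. The constants below do not depend on $\mu$ or $\nu$. Set
$$\tau=\nu N/\mu,\qquad G=\mathbb EJ_1J_1^*,\qquad Q=(I+\tau G)^{-1},$$
$$\tilde d_i=d(\bar\Theta_i)-m,\qquad \Delta_i=d_i-d(\bar\Theta_i),\qquad z_i=Q\tilde d_i.$$
The $z_i$ are i.i.d., centered and bounded by $b$. Let $S$ be their covariance operator. Since $d(\bar\Theta_i)=J_i(\bar a_i,0,\bar a_i',0)$, the covariance of $\tilde d_i$ is at most $KG$. Therefore

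$$S\preceq KQGQ\preceq(K/\tau)Q\preceq(K/\tau)I. \tag{A.4}$$

Put
$$V=\nu^2N^2\operatorname{tr}(SG),\qquad \gamma^2=\operatorname{tr}(SG)+\frac1{\tau N}.$$
Then $\nu N\gamma\le\sqrt V+\mu$ and $\mathbb E\|\tilde d_i\|_S^2\le K\gamma^2$.

*Step 1: the influence of one neuron.* Let $U_i=\|S^{1/2}J_i\|_{\rm HS}+\tau^{-1/2}(\rho+1/N)$. Lemma A.1 gives $\mathbb EU_i^2\le K\gamma^2$ and $\mathbb EU_i^2\rho^2\le K\gamma^2/N$.

Let $i\ne j$. By (A.4) and the Lipschitz property of $J$, we have $\|S^{1/2}J(\Theta)\|_{\rm HS}\le KU_i$ on the convex hull of $\bar\Theta_i,\Theta_i,\Theta_i^{(j)}$. Also $\Delta_i-\Delta_i^{(j)}=d(\Theta_i)-d(\Theta_i^{(j)})$. Integrating along segments gives

$$\mathbb E\|\Delta_i\|_S^2\le K\gamma^2/N,\qquad \mathbb E\|\Delta_i-\Delta_i^{(j)}\|_S^2\le K\gamma^2/N^2. \tag{A.5}$$

Next, expand $d$ at $\Theta_i^{(j)}$, which is independent of $z_j$. Since $\mathbb E\|J(\Theta_i^{(j)})^*z_j\|^2=\mathbb E\|S^{1/2}J(\Theta_i^{(j)})\|_{\rm HS}^2\le K\gamma^2$, we get

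$$\mathbb E|\langle z_j,\Delta_i-\Delta_i^{(j)}\rangle|\le K\gamma/N+K/N^2. \tag{A.6}$$

*Step 2: the off-diagonal terms.* Put $Y_j=\sum_{i\ne j}(\tilde d_i+2\Delta_i)$ and $X=\sum_j\langle z_j,Y_j\rangle$. By (A.5) and the independence of the $\tilde d_i$,
$$\mathbb E\|Y_j\|_S^2\le KN\gamma^2,\qquad \mathbb E\|Y_j-Y_j^{(l)}\|_S^2\le K\gamma^2\quad(l\ne j).$$
Let $X_j=\langle z_j,\mathbb E_jY_j\rangle$. By Jensen's inequality and (A.6), $\mathbb E|X-\sum_jX_j|\le K(N\gamma+1)$.

Since $\mathbb E_jX_j=0$, for $j\ne l$ we have
$$\mathbb EX_jX_l=\mathbb E(X_j-\mathbb E_lX_j)(X_l-\mathbb E_jX_l).$$
Apply Cauchy–Schwarz, integrate over $z_j$, and use Jensen's inequality:
$$\mathbb E\Big(\sum_jX_j\Big)^2\le\sum_j\mathbb E\|Y_j\|_S^2+\sum_{j\ne l}\mathbb E\|Y_j-Y_j^{(l)}\|_S^2\le KN^2\gamma^2.$$
Hence $\mathbb E|X|\le K(N\gamma+1)$.

*Step 3: a lower bound on the distance between the networks.* With $\Delta=\sum_i\Delta_i$, we have $F-F'=\sum_i\tilde d_i+Nm+\Delta$. As $Q\preceq I$,
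$$\|F-F'\|^2\ge\|F-F'\|_Q^2=\sum_j\langle z_j,\tilde d_j+2\Delta_j\rangle+X+2\sum_j\langle z_j,Nm\rangle+\|Nm+\Delta\|_Q^2.$$
Write $\sum_j\langle z_j,Nm\rangle=Z\sqrt N\|Nm\|_S$, where $\mathbb EZ^2\le1$. By (A.4),
$$\|Nm\|_S\le\|\Delta\|_S+\sqrt{K/\tau}\,\|Nm+\Delta\|_Q.$$
Completing the square, the last two terms of the expansion sum to at least $-2|Z|\sqrt N\|\Delta\|_S-KZ^2N/\tau$. By (A.5), $\mathbb E\|\Delta\|_S^2\le KN\gamma^2$. Multiplying by $\nu$, we obtain

$$\nu\|F-F'\|^2\ge\nu\sum_j\langle z_j,\tilde d_j+2\Delta_j\rangle-\mathcal R_1,\qquad \mathcal R_1\ge0,\quad \mathbb E\mathcal R_1\le K(\sqrt V+\mu). \tag{A.7}$$

*Step 4: the choice of $\beta$.* Let $n_j=|\{i:i\sim j\}|\ge N/3$, and take
$$\beta_{ij}=-\frac{\tau}{\nu n_j}J_i^*z_j,\qquad f_j=\frac\tau{n_j}\sum_{i\sim j}(G-J_iJ_i^*)z_j.$$
Since $\tilde d_j=z_j+\tau Gz_j$, we have $\psi_j=z_j+\Delta_j+f_j$. In particular, $(\|\psi_j\|-b)_+\le\|\Delta_j+f_j\|$. Substitute this and (A.7) into (A.3). The terms $\|z_j\|^2$ and $\langle z_j,\Delta_j\rangle$ cancel, which leaves

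$$\mathcal E\le-\nu\tau\sum_j\|z_j\|_G^2+2\nu\sum_j\langle z_j,f_j\rangle+K\sum_j\big(\|\Delta_j\|^2+\|f_j\|^2\big)+K\nu^2\|\beta\|^2+\mathcal R_1. \tag{A.8}$$

The variables $\nu\tau\|z_j\|_G^2$ are independent and lie in $[0,b^2]$. Their sum has mean $V/\mu$, so its variance is at most $KV/\mu$.

For the second term, condition on the initial values in $I_1$. Then $\nu\sum_{j\in I_1}\langle z_j,f_j\rangle$ is a sum of independent centered variables indexed by $I_2$. For any $i\in I_2$, its second moment is thus at most
$$\frac{3\nu^2\tau^2}N\,\mathbb E\Big(\sum_{j\in I_1}\|J_i^*z_j\|^2\Big)^2\le\frac{K\nu^2\tau^2}N\Big(\frac{N^2}\tau+N\Big)\operatorname{tr}(SG)\le KV.$$
Here we used $\|S^{1/2}J_i\|_{\rm HS}^2\le K/\tau$ for the off-diagonal terms of the square, $\|J_i^*z_j\|\le K$ for the diagonal terms, and $\tau\le N$. The same bound holds with $I_1$ and $I_2$ exchanged.

Finally, $\mathbb E\sum_j\|\Delta_j\|^2\le K$ by Lemma A.1. By independence,
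$$\mathbb E\sum_j\|f_j\|^2+\nu^2\,\mathbb E\|\beta\|^2\le K\tau^2\operatorname{tr}(SG)=KV/\mu^2.$$

*Step 5: conclusion.* We have shown that $\mathcal E\le-V/\mu+\mathcal R$, where $\mathcal R\ge0$ and
$$\mathbb E\mathcal R\le K_*\big(\sqrt V+\mu+V/\mu^2\big)$$
for some $K_*\in[1,K]$ that does not depend on $\mu$. Choose $\mu=2AK_*$. By Markov's inequality, with probability at least $1-1/A$,
$$\mathcal E\le-\frac V{2\mu}+\frac{\mu\sqrt V}2+\frac{\mu^2}2\le\frac{\mu^3}8+\frac{\mu^2}2\le KA^3.\qquad∎$$

*Proof of Theorem 1, part (C).* Apply Lemma A.5, with $A=2\log_2N/\eta$, to the values $\nu=2^l/N\le1/4$, $l=0,1,\dots$. There are at most $\log_2N$ of them, so all the conclusions hold with probability at least $1-\eta/2$.

For $1\le u\le2$, (A.3) gives $\mathcal E(u\nu,\beta/u)\le u\,\mathcal E(\nu,\beta)$. For $\nu\le1/N$, we have $\mathcal E(\nu,0)\le K$. On the same event, therefore, $\inf_\beta\mathcal E(\nu,\beta)<KA^3$ for every $\nu\in[0,1/4]$. By Lemma A.1 and Markov's inequality, $N\rho^2\le K/\eta$ with probability at least $1-\eta/2$.

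Lemmas A.4 and A.3 now give a piecewise linear path with $\mathcal L\le\ell_0+K(\log N/\eta)^3$. Dividing by $N^2$ completes the proof. ∎

## B Proof of Theorem 2

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals one near zero. Given finitely many functions $\phi_m$, indexed by integers and bounded by $3$, set
$$\sigma(x,w)=\sum_m\chi(w-3m)\phi_m(x).$$
This satisfies (A3) with an absolute constant. Every neuron computes a multiple of a single $\phi_m$.

### B.1 Part (A)

Choose $M=4^q\in[16N^2,64N^2)$. Let $x=(x',x'')$ be uniform on $\{0,1\}^q\times\{0,1\}^q$, and put
$$y=\frac{\sqrt M}N(-1)^{\langle x',x''\rangle}.$$
Then $|y|\le8$, and every Walsh coefficient of $y$ equals $\pm1/N$. Let $\phi_1,\dots,\phi_M$ be the Walsh characters, with signs chosen so that $\mathbb Ey\phi_m=1/N$. Initialize $a_i=1$ and $w_i=3m_i$, with $m_i$ uniform on $[M]$.

With probability at least $7/8$, the $2N$ indices drawn in the two runs are distinct. Condition on such indices. The inner weights never move, because $\chi'(0)=0$. With $u=a-\mathbf1$, orthonormality gives
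$$L_N=\mathbb Ey^2-\frac1N+\frac{\|u\|^2}{N^2}.$$
The update is $u_i^{k+1}=u_i^k+2s_kr_k\phi_{m_i}(x_k)$, and $\mathbb E[r_k\phi_{m_i}(x_k)\mid u^k]=-u_i^k/N$. Therefore
$$\mathbb E\big[\|u^{k+1}\|^2\mid u^k\big]\le\Big(1-\frac{4s_k}N+\frac{4s_k^2}N\Big)\|u^k\|^2+256Ns_k^2.$$
At the final step, $\mathbb E\|u\|^2\le256N\sum_ks_k^2\le1/16$. By Markov's inequality and a union bound, with probability at least $5/8$ the indices are distinct and both final losses are at most $\mathbb Ey^2-1/N+1/(2N^2)$.

On any connecting path, $w_1$ moves between two different multiples of $3$, so at some point $\sigma(\cdot,w_1)=0$. There the output lies in the span of at most $N-1$ characters. Its loss is at least $\mathbb Ey^2-(N-1)/N^2$, which exceeds both endpoint losses by at least $1/(2N^2)$. ∎

### B.2 Part (B)

Let $y=1$, and let $(x_m)_{1\le|m|\le N}$ be independent uniform signs. For $m\in[N]$, put
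$$\phi_{\pm m}(x)=1+x_{\pm m}-\frac1N\sum_{l=1}^Nx_{\pm l}.$$
The networks $\theta_i=(1,3i)$ and $\theta_i'=(1,-3i)$ both have zero loss.

Along any path between them, the $\lceil N/2\rceil$-th smallest inner weight vanishes at some point. There, at most $N/2$ inner weights are positive and at most $N/2$ are negative. Write the output as $\sum_mc_m\phi_m$, and let $p_\pm=\sum_{m\in[N]}c_{\pm m}$. At least half of the coefficients in each group vanish, so
$$L_N=(1-p_+-p_-)^2+\sum_\pm\sum_{m=1}^N\Big(c_{\pm m}-\frac{p_\pm}N\Big)^2\ge(1-p_+-p_-)^2+\frac{p_+^2+p_-^2}{2N}\ge\frac1{4N+1}.\qquad∎$$

## C Proof of Theorem 3

Here $K$ depends only on $K_0$ and $L$. The letter $P$ denotes a quantity bounded by $KT^c$ in Section C.1 and by $KB^c$ in Section C.2. Put
$$f_{ij}^{(\ell)}(z)=a_{ij}^{(\ell)}\odot\sigma^{(\ell)}(z,w_{ij}^{(\ell)}),\qquad \phi_{ij}^{(\ell)}=f_{ij}^{(\ell)}(z_i^{(\ell)}).$$
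If all $\|a_{ij}^{(m)}\|\le B_m$ for $m\ge\ell$, the chain rule gives

$$\big\|\partial\hat y_N/\partial z_i^{(\ell)}\big\|\le\frac1N\prod_{m=\ell}^LK_0B_m. \tag{C.1}$$

### C.1 Part (A)

**Lemma C.1 (Bounds along the trajectory).** *Every run satisfies $\sum_ks_k\|r_k\|\le KT$ and $\|a_{ij}^{(\ell)}(k)\|\le KT^{2^{L-\ell}}$. Moreover,*
$$\sum_k\sup_{x,i,j,\ell}\big\|\phi_{ij}^{(\ell)}(k+1)-\phi_{ij}^{(\ell)}(k)\big\|\le P.$$

*Proof.* If the last layer is frozen, then $\|r_k\|\le2K_0^2$ and the first bound is immediate. Otherwise let $H_k=N^{-1}\sum_i\|a_i^{(L)}(k)\|^2$. The update adds $2s_kr_k\odot\sigma^{(L)}$ to $a_i^{(L)}$. Using $2\langle r_k,\hat y_N\rangle\le\|y_k\|^2-\|r_k\|^2$ and (B1),
$$H_{k+1}-H_k\le4s_k\langle r_k,\hat y_N\rangle+4s_k^2K_0^2\|r_k\|^2\le2K_0^2s_k-s_k\|r_k\|^2.$$
Summing gives $\sum_ks_k\|r_k\|^2\le3K_0^2T$, and the first bound follows by Cauchy–Schwarz.

By (C.1), step $k$ moves $a_{ij}^{(\ell)}$ by at most $Ks_k\|r_k\|\prod_{m>\ell}B_m$. Downward induction on $\ell$ gives $B_\ell=KT^{2^{L-\ell}}$. Applying (C.1) again, every $a_{ij}^{(\ell)}$, $w_{ij}^{(\ell)}$ and $\theta_i^{(0)}$ moves by at most $Ps_k\|r_k\|$. By (B3) and upward induction on $\ell$, so do $z_i^{(\ell)}$ and $\phi_{ij}^{(\ell)}$, uniformly in $x$. Summing over $k$ proves the last claim. ∎

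We use the following inequality of Pinelis (1994, Theorem 3.5). If a Hilbert-valued martingale starts at zero and has $n$ increments of norm at most $b$, then its final norm exceeds $u$ with probability at most $2e^{-u^2/(2nb^2)}$.

Let $\mathcal A$ be a uniformly random subset of $[N]$ of given size. Revealing its elements one at a time gives a Doob martingale for $\sum_{i\in\mathcal A}v_i$, with increments at most $2\max_i\|v_i\|$. Hence, for $p\ge1$ and an absolute constant $C$,

$$\Big\|\frac1{|\mathcal A|}\sum_{i\in\mathcal A}v_i-\frac1N\sum_{i=1}^Nv_i\Big\|_{L^p}\le C\sqrt{\frac p{|\mathcal A|}}\,\max_i\|v_i\|. \tag{C.2}$$

*Proof of Theorem 3, part (A).* SGD commutes with permutations of the neurons in each hidden layer. By (B2) and (B4), the law of the whole trajectory is invariant under them. We may therefore replace the $\mathcal A_\ell$ by independent uniform subsets of the same sizes, and then condition on the trajectory.

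Fix $x$, and define
$$E_j^{(\ell)}=\max_k\Big\|\frac1{|\mathcal A_\ell|}\sum_{i\in\mathcal A_\ell}\phi_{ij}^{(\ell)}(k)-\frac1N\sum_i\phi_{ij}^{(\ell)}(k)\Big\|.$$
Bound the maximum by the initial value plus the sum of the norms of the increments. Applying (C.2) to each term and using Lemma C.1 gives $\|E_j^{(\ell)}\|_{L^p}\le P\sqrt{p/M}$.

Define the dropout activations $\tilde z_j^{(\ell)}$ for all $j$, including the discarded units, and let $\Delta_j^{(\ell)}=\max_k\|\tilde z_j^{(\ell)}(k)-z_j^{(\ell)}(k)\|$. Then $\Delta_j^{(1)}=0$ and
$$\Delta_j^{(\ell+1)}\le E_j^{(\ell)}+\frac P{|\mathcal A_\ell|}\sum_{i\in\mathcal A_\ell}\Delta_i^{(\ell)}.$$
The $\Delta_i^{(\ell)}$ are independent of $\mathcal A_\ell$. Conditioning on $\mathcal A_\ell$ and using Minkowski's inequality, we get $\|\Delta_j^{(\ell)}\|_{L^p}\le P\sqrt{p/M}$ by induction.

The labels and both outputs are bounded by $P$, so the largest change in loss along the run is at most $P\,\mathbb E_x\Delta^{(L+1)}$. Its $L^p$ norm is at most $P\sqrt{p/M}$. Markov's inequality with $p=1+z^2$ finishes the proof. ∎

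### C.2 Part (B)

**Lemma C.2 (Balanced signs).** *For $u,u'\in\mathbb R^N$, there is a random $\epsilon\in\{\pm1\}^N$ such that $|\langle u,\epsilon\rangle|\le4\|u\|_\infty$ and $|\langle u',\epsilon\rangle|\le4\|u'\|_\infty$, and such that $\mathbb E\|\sum_i\epsilon_iv_i\|^2\le3\sum_i\|v_i\|^2$ for all fixed vectors $v_i$.*

*Proof.* Start at $0\in[-1,1]^N$. While at least three coordinates lie in $(-1,1)$, choose a nonzero direction supported on three of them and orthogonal to $u$ and $u'$. Jump to one of the two ends of the feasible segment, with probabilities that make the increment centered. Each jump fixes a coordinate. Round the at most two remaining coordinates one at a time, again with centered increments. Only these last steps change the two inner products, which gives the first two bounds.

The martingale increments are orthogonal, and each has at most three nonzero coordinates. The expected squared increments of each coordinate sum to one. Cauchy–Schwarz within each increment gives the last bound. ∎

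*Proof of Theorem 3, part (B).* By Lemma C.1, the claim about SGD follows from the claim about bounded weights.

*Step 1: the first and last segments.* Multiply all outgoing weights $a_{ij}^{(\ell)}$ of neuron $i$ in layer $\ell$ by a common factor. Let $u_i^{(\ell)}$ be the derivative of $L_N$ with respect to this factor at $\theta$, and let $u_i'^{(\ell)}$ be the same derivative at $\theta'$. By (C.1), both are at most $P/N$ in absolute value. Draw signs $\epsilon^{(\ell)}$ from Lemma C.2, independently across layers.

For $t\in[0,1]$, obtain $\theta(t)$ from $\theta$ by using the factors $1+t\epsilon_i^{(\ell)}$. Obtain $\theta'(t)$ from $\theta'$ by using $1-t\epsilon_i^{(\ell)}$. On both segments, the derivative of the loss at $t=0$ is at most $P/N$ in absolute value.

We now bound the remainder for $\theta(t)$. Fix $x$. For a unit in layer $\ell$, write
$$\Delta_i=z_i(t)-z_i(0),\qquad U_i=\partial_tz_i(0),\qquad R_i=\Delta_i-tU_i.$$
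Mark the same quantities in layer $\ell+1$ with a plus sign. Put $z_i=z_i(0)$ and $A_{ij}=Df_{ij}(z_i)$. Then
$$\begin{aligned}
\Delta_j^+&=\frac tN\sum_i\epsilon_i\phi_{ij}+\frac1N\sum_i(1+t\epsilon_i)\big[f_{ij}(z_i+\Delta_i)-f_{ij}(z_i)\big],\\
U_j^+&=\frac1N\sum_i\epsilon_i\phi_{ij}+\frac1N\sum_iA_{ij}U_i,\\
R_j^+&=\frac{t^2}N\sum_i\epsilon_iA_{ij}U_i+\frac1N\sum_i(1+t\epsilon_i)\big[A_{ij}R_i+O(P\|\Delta_i\|^2)\big].
\end{aligned}$$
All three quantities vanish in the first layer. The $U_i$ depend only on the signs of earlier layers, so Lemma C.2 gives
$$\mathbb E\Big\|\frac1N\sum_i\epsilon_i\phi_{ij}\Big\|^2\le\frac PN,\qquad \mathbb E\Big\|\frac1N\sum_i\epsilon_iA_{ij}U_i\Big\|^2\le\frac PN\max_i\mathbb E\|U_i\|^2.$$
By induction on the layer, every unit satisfies
$$\mathbb E\sup_t\|\Delta_i\|^2+\mathbb E\|U_i\|^2+\mathbb E\sup_t\|R_i\|\le P/N.$$
At the output unit,
$$L_N(\theta(t))-L_N(\theta)=t\sum_\ell\langle u^{(\ell)},\epsilon^{(\ell)}\rangle+\mathbb E_{(x,y)}\big[2\langle\hat y_N-y,R\rangle+\|\Delta\|^2\big].$$
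Thus the largest increase of the loss on this segment, which is nonnegative, has expectation at most $P/N$. The same holds for $\theta'(t)$. Fix signs for which both increases are at most $P/N$.

*Step 2: the three middle segments.* Call a hidden neuron positive or negative according to its sign. In $\theta(1)$, all outgoing $a$-weights of negative neurons vanish. In $\theta'(1)$, those of positive neurons vanish. Define $\vartheta$ as follows.

- Edges between positive neurons, and the input parameters and output $w$-weights of positive neurons, are taken from $\theta(1)$.
- The corresponding parameters of negative neurons are taken from $\theta'(1)$.
- Edges between neurons of opposite signs have all parameters zero.
- The output weights $a^{(L)}$ are those of $\theta(1)$.

Let $\vartheta'$ equal $\vartheta$, except that its $a^{(L)}$ is taken from $\theta'(1)$.

On the segment from $\theta(1)$ to $\vartheta$, the positive subnetwork is unchanged, and negative neurons feed neither it nor the output. The loss is therefore constant. It is likewise constant from $\vartheta'$ to $\theta'(1)$. From $\vartheta$ to $\vartheta'$ only $a^{(L)}$ changes, and the loss is convex in $a^{(L)}$. Hence
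$$\theta\to\theta(1)\to\vartheta\to\vartheta'\to\theta'(1)\to\theta'$$
is a path of five segments with barrier at most $P/N$. ∎
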